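# Sample Complexity of Cache Sizing under a Network-Wide Capacity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—The operator of a cloud-based caching network must divide a storage budget among its nodes without knowing the demand. Mai, Ioannidis, Pesavento and Benmohamed proposed an adaptive algorithm for this task with approximation ratio $1-1/e-\epsilon$. We ask how many requests any method must observe merely to choose the cache sizes, if the best content placement for those sizes is then supplied for free. We consider $n$ caches with $n$ large, a budget $M\ge n^3$, no binding per-node limits, arbitrary fixed paths, and Poisson demand whose normalized optimal gain is at least a constant. For every fixed ratio strictly between $1-1/e$ and $1$, the worst-case answer is $\Theta(M\log(1+n/\log M))$. For every fixed ratio below $1-1/e$, a vanishing fraction of this number suffices when $n\to\infty$ and $n=O(\log M)$. Hence, for $n=\Theta(\log M)$, the ratio $1-1/e$ is the exact threshold for sizing from $o(M)$ requests. Every positive ratio requires $\Omega(M\log^2 n/\log M)$ requests. The lower bounds need no complexity assumption. The upper bounds use centralized rules that are not computationally efficient.

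**Index Terms**—Caching, cache allocation, sample complexity, Information-Centric Networking

## I. Introduction

When the routers of an Information-Centric Network run in data centers, their content stores can grow and shrink on demand. The operator fixes a total budget of $M$ slots and faces two decisions: how many slots each of the $n$ nodes receives (*sizing*), and which items fill them (*placement*). Mai et al. [1] formulated this joint problem. Their distributed algorithm learns from passing requests and targets a fraction $1-1/e-\epsilon$ of the optimal caching gain. They note that its convergence speed limits it to demand that does not change too quickly.

That algorithm obtains each cache size by adding up the placement variables of individual items. This looks wasteful. A placement names $M$ copies, while a sizing consists of only $n$ numbers. One might hope to read those numbers from a short traffic sample, long before the individual popularities are known. One might also hope that more computation would give sizes better than $1-1/e$ from the same sample.

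We determine how far these hopes can be realized. Our results are worst-case statements over networks and request paths. They assume a fixed target ratio, large $n$, $M\ge n^3$, no binding per-node limits, and a normalized optimal gain of at least a constant. Our contributions are as follows:

- We prove that sizes with a ratio above $1-1/e$ require $\Omega(M\log(1+n/\log M))$ requests. This holds even for an observer who sees all traffic and has unlimited computing power. Any positive ratio requires $\Omega(M\log^2n/\log M)$ requests.
- We give a rule that attains any ratio below $1$ from $O(M\log(1+n/\log M))$ requests, so the first bound is tight.
- We show that any ratio below $1-1/e$ is attainable from $o(Mn/\log M)$ requests when $n\to\infty$ and $n=O(\log M)$. In this range, the constant of [1] is exactly where the required amount of traffic changes order.

Section II discusses earlier work and Section III defines the problem. Section IV proves the lower bounds, Section V proves the upper bounds, and Section VI concludes.

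## II. Related Work

The caching gain model is due to Ioannidis and Yeh [2], who treat fixed cache sizes. The global budget was added in [1]. The constant $1-1/e$ is a known barrier for polynomial-time maximum coverage [3] and for submodular maximization with polynomially many value queries [4]. Neither barrier applies here, since we limit only the observed traffic. Regret bounds for online caching [5], [6] concern placement in caches of given sizes. Their lower bounds do not apply when the placement is free.

The closest work is on estimating properties of distributions. Valiant and Valiant [7] showed that entropy and support size over $N$ symbols can be estimated from $\Theta(N/\log N)$ samples. Wu and Yang [8] and Jiao et al. [9] developed the method that we follow: moment matching for lower bounds, and unbiased estimates of approximating polynomials for upper bounds. These results suggest the order $M/\log M$ for a bounded number of isolated caches. For counting unseen elements in several populations, the accuracy does not depend on the number of populations [10]. In a caching network, by contrast, each item poses its own coverage problem. To our knowledge, the resulting dependence on $n$ and the change at $1-1/e$ are new.

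Our hard demands adapt the random constraint systems and pairwise independent predicates used in lower bounds for convex hierarchies [11], [12]. We also use the behavior of polynomials with a high-order zero, studied by Lorentz [13]. Finally, Section V-D turns a local algorithm into an estimator, in the spirit of Parnas and Ron [14].

## III. Preliminaries and Problem Formulation

### A. Notational Conventions

Logarithms are natural unless a base is shown. Let $\mathcal V$ be the set of the $n$ nodes that can cache. For a vector $u$ indexed by $\mathcal V$, write $u(S)=\sum_{v\in S}u_v$. For a nonnegative vector $x$ indexed by the subsets of $\mathcal V$, write
$$|x|=\sum_A x_A,\qquad x[S]=\sum_{A:\,A\cap S\ne\emptyset}x_A .$$

We use two classical facts [15], [16]. By the Markov brothers' inequality, a polynomial $P$ of degree at most $k$ satisfies
$$\max_{[0,R]}\frac{|P^{(j)}|}{j!}\le\frac{(4k^2/R)^j}{(2j)!}\max_{[0,R]}|P|.\tag{1}$$
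By Jackson's theorem, a $K$-Lipschitz function on $[-1,1]$ is uniformly within $O(K/d)$ of a polynomial of degree $d$.

### B. System Model

We use the model of [1]. Each item $i$ of a finite catalog has designated servers, whose permanent copies we do not charge to the budget. A request $(i,p)$ follows a simple path $p$ that ends at the first such server it meets. Requests arrive as independent Poisson processes with rates $\lambda_{(i,p)}$, and links have costs $w\ge0$. If item $i$ is cached at the nodes $S_i\subseteq\mathcal V$, the caching gain is
$$F=\sum_{(i,p)}\lambda_{(i,p)}\sum_{k=1}^{|p|-1}w_{p_{k+1}p_k}\,\mathbf 1\{S_i\cap\{p_1,\dots,p_k\}\ne\emptyset\}.$$
We choose units so that every path costs at most $1$ and the total rate is at most $1$.

It is convenient to replace paths by sets. Map a request $(i,p)$ to $A=\mathcal V\cap\{p_1,\dots,p_k\}$ with probability $w_{p_{k+1}p_k}$, and to $A=\emptyset$ with the remaining probability. The pairs $(i,A)$ then arrive as independent Poisson processes. If $\lambda_i=(\lambda_{iA})_A$ denotes their rates, then
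$$F=\sum_i\lambda_i[S_i].\tag{2}$$

Conversely, all rates on nonempty sets arise in one fixed network. Join the caches pairwise by links of cost $0$, and join each to a single server by a link of cost $1$. A request for the set $A$ visits the nodes of $A$ in a fixed order and then the server.

### C. Problem Statement

A *sizing* is a nonnegative integer vector $c$ with $c(\mathcal V)\le M$. There are no other limits on the $c_v$, as in the experiments of [1]. Let $F^*(c)$ be the best gain with at most $c_v$ items at each node $v$, and let $F^*=\max_cF^*(c)$. A demand is *admissible* if $F^*\ge1/4$. Any smaller positive constant would give the same results.

*A sizing rule knows the network, the catalog and $M$, observes all requests during $[0,T]$, and outputs a sizing $c$. It has ratio $\rho$ if $F^*(c)\ge\rho F^*$ with probability at least $2/3$ for every admissible demand. Determine $T_\rho(n,M)$, the infimum of the $T$ for which such a rule exists for every catalog and every network with $n$ caches.*

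An admissible demand has total rate between $1/4$ and $1$, so $T$ measures the number of requests. Throughout, $M\ge n^3$, and $n$ is large in terms of the constants fixed in each statement.

## IV. Lower Bounds based on Hidden Classes

We divide the caches into $B$ classes, one of which should receive the budget. We first make that class invisible in any $t$ requests for one item. We then hide the evidence from items requested more often.

### A. Demand for a Single Item

Fix a prime $q\ge23$, an integer $B\ge2$ and $\epsilon>0$. The caches are the triples
$$(g,h,a)\in[m]\times[B]\times\mathbb F_q^\ell .$$
We call $g$ the *group* and $h$ the *class*, and write $\mathcal V_h$ for class $h$. We use a linear code $\mathcal K\subseteq\mathbb F_q^r$ in one of two variants:

- **Variant I:** $m=r=1$ and $\mathcal K=\{0\}$.
- **Variant II:** $r=q$, and $\mathcal K$ consists of the value tables of the affine functions $\mathbb F_q\to\mathbb F_q$. Nonzero words of $\mathcal K^\perp$ then have weight at least $3$.

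A *template* $j\in[J]$ specifies, for each slot $s\in[r]$, a group $g_{js}$ and nonconstant affine maps $f_{jsh}:\mathbb F_q^\ell\to\mathbb F_q$, one for each class. Together with a word $b\in\mathbb F_q^r$, it defines the nonempty set
$$A(j,b)=\{(g_{js},h,a):\ s\in[r],\ h\in[B],\ f_{jsh}(a)=b_s\}.$$
Given a class $h$ and a secret $\mathbf a=(a_1,\dots,a_m)\in(\mathbb F_q^\ell)^m$, let $\pi^{h,\mathbf a}$ be the law of $A(j,b)$, where $j\in[J]$ and $y\in\mathcal K$ are independent and uniform, and
$$b_s=f_{jsh}(a_{g_{js}})+y_s .$$

Let $\beta_0+\beta_1\sigma$ be the tangent at $\sigma=1$ of the concave function $1-(1-\sigma/q)_+^r$. Then $\beta_0,\beta_1\ge0$ and $\beta_0+\beta_1=1-(1-1/q)^r$.

**Lemma 1.** *There is $c_0\in(0,1)$, depending only on $q,B,\epsilon$, with the following property. If $m\ell$ is large, templates can be chosen so that, with $t=\lfloor c_0m\ell\rfloor$:*

*(a) for all $h,\mathbf a$, some set $S$ of $m$ caches has $\pi^{h,\mathbf a}[S]\ge1-1/q$;*

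*(b) for all $h,\mathbf a,S$,*
$$\pi^{h,\mathbf a}[S]\le\beta_0+\beta_1\frac{|S|}m+q\frac{|S\cap\mathcal V_h|}m+\epsilon;$$

*(c) if $\mathbf a$ is uniform and $t$ sets are then drawn independently from $\pi^{h,\mathbf a}$, their joint law does not depend on $h$.*

*Proof:* For (a), take $S=\{(g,h,a_g):g\in[m]\}$. It meets the request whenever $y$ has a zero coordinate, which happens with probability at least $1-1/q$.

For the rest, take $J=C_0m\ell$ and choose all groups and maps independently and uniformly.

For (b), fix $h,\mathbf a,S$, a template index and a codeword $y$. Each slot includes a given cache outside $\mathcal V_h$ with probability $1/(mq)$, because the constant term of that cache's map is uniform and independent of $b$. The slots are independent. So the request meets $S\setminus\mathcal V_h$ with probability at most
$$1-\Big(1-\frac{|S|}{mq}\Big)_+^r\le\beta_0+\beta_1\frac{|S|}m .$$
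It meets $S\cap\mathcal V_h$ with probability at most $r|S\cap\mathcal V_h|/m$.

Now $\pi^{h,\mathbf a}[S]$ is an average of $J$ independent variables in $[0,1]$. By Hoeffding's inequality, (b) fails for this triple with probability at most $e^{-2\epsilon^2J}$. The claim is trivial if $|S|>qm$. There are at most $Bq^{m\ell}(eBq^\ell)^{qm}=e^{O(m\ell)}$ other triples. For large $C_0$, (b) therefore holds with probability at least $3/4$.

For (c), it suffices that, for each $h$ and any $t$ or fewer distinct templates, the cosets $b+\mathcal K$ are independent and uniform when $\mathbf a$ is uniform. Indeed, given the cosets, each request draws its word independently and uniformly from the coset of its template. By linear algebra, this condition can fail only if there are nonzero words $\zeta_j\in\mathcal K^\perp$, on some $N$ templates with $1\le N\le t$, such that
$$\mathbf a\mapsto\sum_{j,s}\zeta_{js}f_{jsh}(a_{g_{js}})\quad\text{is constant.}\tag{3}$$
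Fix $h$ and the $\zeta_j$. Given the groups, the linear part of (3) vanishes on each group involved with probability at most $1/(q^\ell-1)$, independently across groups.

In Variant I there are at most $(eJq/t)^t\le2^\ell$ choices of the $\zeta_j$ if $c_0$ is small. So the failure probability for class $h$ is below $1/(4B)$ for large $\ell$.

In Variant II, let $W\in[3N,qN]$ count the nonzero coefficients, and let $D$ count the groups involved. Each such group must occur at least twice, so $D\le W/2$. Take $c_0\le1/q$. Since $q^\ell-1\ge e^{\ell+2}$, the probability of (3) is at most
$$\sum_{1\le D\le W/2}\binom mD\Big(\frac Dm\Big)^We^{-(\ell+2)D}\le\sum_{D\ge1}e^{-D}\Big(\frac Dm\Big)^{W/2}e^{-\ell D}\le\Big(\frac W{m\ell}\Big)^{W/2}\le\Big(\frac{qN}{m\ell}\Big)^{3N/2}.$$
There are at most $(eJq^q/N)^N$ choices of the $\zeta_j$. The failure probability for class $h$ is thus at most $\sum_{N\ge1}(eC_0q^{q+3/2}\sqrt{c_0})^N$, which is below $1/(4B)$ for small $c_0$.

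Hence (b) and (c) hold together with positive probability. ∎

### B. Masking Frequently Requested Items

Among many items, some receive more than $t$ requests by chance. We cancel their evidence with a few items that favor the other classes. The next lemma supplies their rates.

**Lemma 2.** *Let $1\le t<k$, $R>0$, $0<\gamma<1$ and $\Lambda_0=\gamma Rt^2/(ek)^2$. There is a signed measure $\nu$ on $[\Lambda_0,R]$ with*
$$\int\Lambda\,d|\nu|\le\gamma\Lambda_0,\qquad\int\Lambda^j\,d\nu=\Lambda_0^j\quad(t<j\le k).$$

*Proof:* Let $P$ lie in the span of $\Lambda^t,\dots,\Lambda^{k-1}$. By Taylor's theorem and (1), on $[0,\Lambda_0]$ we have
$$|P|\le\frac{(4k^2\Lambda_0/R)^t}{(2t)!}\max_{[0,R]}|P|\le\gamma\max_{[0,R]}|P|.$$
So the maximum of $|P|$ is attained in $[\Lambda_0,R]$. Evaluation at $\Lambda_0$ thus has norm at most $\gamma$ on this subspace of $C[\Lambda_0,R]$. By the Hahn–Banach and Riesz theorems, it is represented by a measure $\mu$ of total variation at most $\gamma$. Take $d\nu=(\Lambda_0/\Lambda)\,d\mu$. ∎

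### C. Required Observation Time

**Theorem 1.** *Fix $\rho\in(0,1)$. For large $n$ and all $M\ge n^3$:*

*(i) $T_\rho(n,M)=\Omega(M\log^2n/\log M)$;*

*(ii) if $\rho>1-1/e$, then $T_\rho(n,M)=\Omega(M\log(1+n/\log M))$.*

*The constants depend only on $\rho$. One server and at most $M$ items suffice.*

*Proof:* Use Variant I for (i) and Variant II for (ii), in the network of Section III-B. Take $q$ large and $\epsilon$ small, and set
$$B=\lceil4q/\epsilon\rceil,\quad\gamma=\epsilon/B,\quad k=\lceil2\log_2M\rceil,\quad R=k/(4e).$$
At the end we choose $m,\ell$ with $Bmq^\ell\le n$ and $m\ell\le k$. Surplus caches lie on no path. Apply Lemmas 1 and 2, write $\nu=\nu_+-\nu_-$, and put
$$I=\lfloor M/m\rfloor,\qquad T=2I\Lambda_0=\Theta\Big(\frac{Mt^2}{mk}\Big).\tag{4}$$
We show that this window, and hence any shorter one, is insufficient.

*The demand.* Under hypothesis $h$, each of $I$ items independently draws a pair $(\Lambda,h')$ from the normalization of
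$$\delta_{\Lambda_0}\otimes\delta_h+\nu_-\otimes\delta_h+\nu_+\otimes\sum_{h'\ne h}\delta_{h'}.\tag{5}$$
The mass of (5) lies in $[1,1+\epsilon]$ and does not depend on $h$. The item also draws a uniform secret $\mathbf a$, and its rate vector is $(\Lambda/T)\pi^{h',\mathbf a}$.

Call an item *regular* if it comes from the first term of (5). Each regular item has rate $1/(2I)$. The other items have expected number at most $\epsilon I$ and expected total rate at most $\epsilon/2$, and each has rate $O(k^2/I)=o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ their number is at most $2\epsilon I$ and their total rate is at most $\epsilon$.

On this event the total rate is at most $1$. Lemma 1(a) gives $F^*\ge(1-2\epsilon)(1-1/q)/2$, so the demand is admissible. If $c(\mathcal V_h)\le\epsilon M/q$, then summing Lemma 1(b) over the regular items gives
$$F^*(c)\le\epsilon+\frac12\Big(\beta_0+\epsilon+(\beta_1+\epsilon)\frac M{mI}\Big)\le\frac{\beta_0+\beta_1}2+3\epsilon .$$
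As $q\to\infty$, the sum $\beta_0+\beta_1$ tends to $0$ in Variant I and to $1-1/e$ in Variant II. So this bound is below $\rho F^*$ for suitable $q,\epsilon$. Under hypothesis $h$, a rule with ratio $\rho$ must therefore output $c(\mathcal V_h)>\epsilon M/q$ with probability at least $2/3-o(1)$.

*Indistinguishability.* The measure (5) equals $(\delta_{\Lambda_0}-\nu)\otimes\delta_h$ plus a measure that does not depend on $h$. Given the request counts, the arrival times carry no information. By Lemma 1(c), the total variation distance between one item's observations under two hypotheses is at most
$$\sum_{j>t}\Big|\int e^{-\Lambda}\frac{\Lambda^j}{j!}\,d(\delta_{\Lambda_0}-\nu)\Big|\le2\sum_{d>k}\frac{(2R)^d}{d!}\le2^{1-k}.$$
Here we expanded $e^{-\Lambda}$ and used Lemma 2 to remove the powers from $t+1$ to $k$. For all items together, the distance is at most $2/M$.

Any sizing has $c(\mathcal V_h)>\epsilon M/q$ for at most $B/4$ classes. Thus, for some $h$, this event has probability at most $1/4$ under hypothesis $1$. Under hypothesis $h$ its probability is at most $1/4+2/M$, a contradiction.

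*Parameters.* For (i), take $\ell=\lfloor\log_q(n/B)\rfloor$ in (4). For (ii) with $n\le Bqk$, take $\ell=1$ and $m=\lfloor n/(Bq)\rfloor$, which gives $T=\Omega(Mn/k)$. For (ii) with $n>Bqk$, take $\ell=\lfloor\log_q(n/(Bk))\rfloor$ and $m=\lfloor k/\ell\rfloor$, which gives $T=\Omega(M\ell)$. ∎

**Remark 1.** With at most $M$ items there are at most $(en)^M$ placements. By a Chernoff bound, maximizing the empirical gain then finds a near-optimal placement from $O(M\log n)$ requests. Thus, for such catalogs and $n\ge\log^2M$, learning just the $n$ sizes to a ratio above $1-1/e$ takes the same order of traffic as learning the entire placement.

## V. Sizing Rules based on Polynomial Approximation

Fix $0<\epsilon\le1/20$ and $\alpha\in\{1,1-1/e\}$. In this section, $O(\cdot)$ hides absolute constants unless stated otherwise, and $O_\epsilon(\cdot)$ hides constants depending on $\epsilon$.

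Rescale the rates in (2) to $x_i=(M/\epsilon)\lambda_i$, so that $\sum_i|x_i|\le M/\epsilon$. Let $\mathcal U$ be the set of integer price vectors $u\ge\mathbf 1$ with $u(\mathcal V)\le Un$, where $U=2+\epsilon^{-2}$. The surplus of an item at prices $u$ is
$$\Phi_u^\alpha(x)=\max_{S\subseteq\mathcal V}\big(\alpha\,x[S]-u(S)\big).$$
It lies in $[0,|x|]$, and only sets with $|S|\le|x|$ can attain the maximum. We will estimate the total surplus without learning the individual terms.

### A. From Prices to Sizes

**Lemma 3.** *Suppose we are given numbers $\Psi(u)$, for $u\in\mathcal U$, such that*
$$\sum_i\Phi^\alpha_u(x_i)-O(M)\le\Psi(u)\le\sum_i\Phi_u^1(x_i)+O(M).\tag{6}$$
*From them one can compute a sizing with gain at least $\alpha F^*-O(\epsilon)$.*

*Proof:* Consider the integer vectors $c$ with $c_v\ge\epsilon M/n$ and $c(\mathcal V)\le M-n^2$. Choose one that maximizes
$$G(c)=\min_{u\in\mathcal U}\big(\Psi(u)+u\cdot c\big),$$
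and output $c+n\mathbf 1$.

By submodularity, some placement has at most $(1-2\epsilon)M$ copies and gain at least $(1-3\epsilon)F^*$. Its sizes, each increased by $\lceil\epsilon M/n\rceil$, form an allowed vector. Using its sets in the definition of $\Phi^\alpha_u$ shows that the maximizer satisfies $G(c)\ge\alpha F^*M/\epsilon-O(M)$.

Next, consider the linear program that chooses a distribution of $S_i$ for each item. It maximizes $\sum_i\mathbb E(x_i[S_i]-|S_i|)$ subject to $\sum_i\Pr(v\in S_i)\le c_v$ for all $v$. Let $Z\le M/\epsilon$ be its value. By duality, for some $y\ge0$,
$$Z=\sum_i\Phi^1_{\mathbf 1+y}(x_i)+y\cdot c .$$
Since $c_v\ge\epsilon M/n$, we have $y(\mathcal V)\le n/\epsilon^2$. So $\mathbf 1+\lceil y\rceil\in\mathcal U$, which gives $G(c)\le Z+O(M)$.

In a basic optimal solution, at most $n$ items have a nondeterministic $S_i$. Store these items everywhere. The result fits in $c+n\mathbf 1$ and has gain at least $\epsilon Z/M\ge\alpha F^*-O(\epsilon)$. ∎

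### B. Estimating the Total Surplus

Let $H(m)=m\log(en/m)$ for $0<m\le n$, and $H(m)=n$ for $m>n$. Then $H$ is nondecreasing and $H(m)/m$ is nonincreasing. At most $e^{H(m)}$ sets have size at most $m$. If $\hat\pi$ is the empirical law of $t$ draws from a probability vector $\pi$, Hoeffding's maximal inequality gives
$$\mathbb E\max_{|S|\le m}\big|\hat\pi[S]-\pi[S]\big|\le\sqrt{H(m)/t}.\tag{7}$$

Call a polynomial $Q$ an *$\alpha$-surrogate on range $X$* for $u$ if
$$\Phi_u^\alpha(x)-20\epsilon|x|\le Q(x)\le\Phi_u^1(x)+20\epsilon|x|\qquad(x\ge0,\ |x|\le X).$$
For $X\le1$, the zero polynomial is a surrogate. Write $L=\log M$.

**Lemma 4.** *Let $R\ge100L$, $0<X\le L^3$ and $H(X)\le\epsilon^2R$. Suppose that $T=2MR/(\epsilon X)\le ML^2$, and that every $u\in\mathcal U$ has an $\alpha$-surrogate on range $X$ of degree at most $L/100$. Then a window of length $T$ yields estimates satisfying (6) with probability at least $2/3$.*

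*Proof:* Split the window into halves and put $\eta=R/X$. In each half, item $i$ has Poisson counts with mean vector $\eta x_i$. Let $\Lambda_i=\eta|x_i|$, so that $\sum_i\Lambda_i\le T$. We use the identity $\mathbb E[Ne^N]=e\Lambda e^{(e-1)\Lambda}$ for a Poisson variable $N$ of mean $\Lambda$.

Call an item *light* if it has at most $R/2$ requests in the first half, and *heavy* otherwise. By a Chernoff bound and the identity, an item with $\Lambda_i>R$ is light, or one with $\Lambda_i<R/8$ is heavy, with probability at most $\Lambda_ie^{-R/8}$. With probability $1-o(1)$ neither happens for any item. Condition on such a first half. Let $N_i$ count the requests for item $i$ in the second half.

*Heavy items.* Use the estimate $\Phi^1_u(\hat x_i)$, where $\hat x_i$ is the second-half count vector divided by $\eta$. The function $\Phi^1_u$ is $1$-Lipschitz in $\ell_1$, so rescaling $\hat x_i$ to mass $|x_i|$ changes it by at most $|N_i/\eta-|x_i||$. Applying (7) given $N_i$, we obtain
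$$\mathbb E\max_u\big|\Phi_u^1(\hat x_i)-\Phi_u^1(x_i)\big|=O\Big(|x_i|\sqrt{(1+H(|x_i|))/\Lambda_i}\Big)=O(\epsilon|x_i|).$$
The last step uses $H(|x_i|)/\Lambda_i\le8H(X)/R$. With probability at least $9/10$, the total error is $O(M)$ for all $u$ simultaneously.

*Light items.* Fix $u$ and its surrogate $Q$, of degree $d$. Since $|Q(x)|\le2|x|$ on the range, $Q$ is a sum of homogeneous parts $Q_1,\dots,Q_d$. Applying (1) along a ray shows that, for every probability vector $\pi$,
$$|Q_j(\pi)|\le2X\frac{(4d^2/X)^j}{(2j)!}.$$
On unit vectors, the symmetric multilinear form of $Q_j$ equals
$$\check Q_j(A_1,\dots,A_j)=\frac1{j!}\sum_{E\subseteq[j]}(-1)^{j-|E|}Q_j\Big(\sum_{l\in E}\mathbf e_{A_l}\Big).$$
Its magnitude is therefore at most $(2e)^j$ times the preceding bound.

Let $Y_i$ be the sum of $\eta^{-j}\check Q_j$ over all $j$ and all ordered $j$-tuples of distinct second-half requests for item $i$. The Poisson factorial moments give $\mathbb EY_i=Q(x_i)$. Also $Y_i=0$ if $N_i=0$, and
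$$|Y_i|\le2X\sum_j\frac{(8ed^2N_i/R)^j}{(2j)!}\le2X\exp\big(5d\sqrt{N_i/R}\big).$$
Replace $Y_i$ by $0$ when $N_i>4R$. This changes its mean by at most
$$2X\,\mathbb E[e^{N_i/10};N_i>4R]\le2Xe^{-3.6R}\,\mathbb E[N_ie^{N_i}]\le2X\Lambda_ie^{-R},$$
and these changes sum to $o(1)$.

The truncated variables are independent and bounded by $2XM^{1/10}$. The $i$th is nonzero with probability at most $\Lambda_i$, so their total variance is at most $M^{6/5+o(1)}$. By Bernstein's inequality, their sum deviates from its mean by more than $M$ with probability at most $e^{-\sqrt M}$. Since $|\mathcal U|\le(Un)^n=e^{o(\sqrt M)}$, a union bound covers all prices.

Let $\Psi(u)$ be the sum of the heavy and light estimates. ∎

### C. Near-Optimal Sizing

It remains to construct surrogates of low degree. Fix $u\in\mathcal U$. For a probability vector $\pi$, define
$$\phi^\alpha(\pi,m)=\Phi_u^\alpha(m\pi)/m=\max_S\big(\alpha\,\pi[S]-u(S)/m\big).$$
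Call $P$ an *$(\alpha,m)$-polynomial* if, for all probability vectors $\pi$,
$$\phi^\alpha(\pi,m)-10\epsilon\le P(\pi)\le\phi^1(\pi,m)+10\epsilon .$$
Multiplying its terms by powers of $|\pi|$, we may take $P$ homogeneous. Such a polynomial handles items of one popularity $m$. The next lemma combines different popularities.

**Lemma 5.** *Let $X,\tau\ge1$. If every $m\in[1,X]$ has an $(\alpha,m)$-polynomial of degree at most $\tau\sqrt m$, then there is an $\alpha$-surrogate on range $X$ of degree $O_\epsilon(\tau\sqrt X)$.*

*Proof:* Let $m_j=(1+\epsilon)^j$, and let $J$ be the last index with $m_J\le X$. For $0\le j\le J$, let $P_j$ be a homogeneous $(\alpha,m_j)$-polynomial of degree $t_j\le\tau\sqrt{m_j}$. Put $t_{-1}=0$.

Consider the function $s\mapsto s\sqrt{X/((2+\epsilon)m_j)}$ on $[-1,1]$, with its values clipped to $[-1,1]$. By Jackson's theorem, it is within $\epsilon/100$ of an odd polynomial that is bounded by $1$ and has degree $O_\epsilon(\sqrt{X/m_j})$. The square of this polynomial is a polynomial $\theta_j$ in $y=Xs^2$. It maps $[0,X]$ into $[0,1]$ and satisfies
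$$\theta_j(0)=0,\qquad\theta_j\le\tfrac12-\tfrac\epsilon{10}\text{ on }[0,m_j],\qquad\theta_j\ge\tfrac12+\tfrac\epsilon{10}\text{ on }[m_{j+1},X].$$

Put $s_j=t_{j-1}+t_j+\lceil25\epsilon^{-2}\log((j+2)^2/\epsilon)\rceil$ and
$$\sigma_j(y)=\Pr\big(\mathrm{Bin}(2s_j,\theta_j(y))\ge s_j\big),\qquad\sigma_{J+1}=0 .$$
For $j\le J$, the polynomial $\sigma_j$ is divisible by $y^{s_j}$. Hence
$$Q(x)=\sum_{j=0}^J\big(\sigma_j(|x|)-\sigma_{j+1}(|x|)\big)\,|x|\,P_j(x/|x|)$$
is a polynomial. Its degree is $O_\epsilon(\max_js_j\sqrt{X/m_j})=O_\epsilon(\tau\sqrt X)$.

Let $m_l\le|x|<m_{l+1}$ with $0\le l\le J$. By Hoeffding's inequality, $\sigma_j(|x|)$ is within $\epsilon/(j+2)^2$ of $1$ for $j<l$, and of $0$ for $j>l$. Since $|P_j|\le2$, the value $Q(x)/|x|$ is within $4\epsilon$ of a convex combination of $P_{l-1}(x/|x|)$ and $P_l(x/|x|)$. Here $P_{-1}=0$, which is exact because $m_{-1}<1$.

Moreover, $0\le\phi^\alpha(\pi,m')-\phi^\alpha(\pi,m)\le m'/m-1$ for $m'\ge m$. So replacing $m_{l-1}$ or $m_l$ by $|x|$ costs at most $3\epsilon$, and the total error is at most $17\epsilon|x|$. Finally, if $|x|<1$, the surplus is zero and $|Q(x)|\le4\epsilon|x|$. ∎

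**Theorem 2.** *Fix $\rho\in(0,1)$. For large $n$ and all $M\ge n^3$,*
$$T_\rho(n,M)=O_\rho\big(M\log(1+n/\log M)\big).$$

*Proof:* Take $\alpha=1$ and $\epsilon$ small in terms of $1-\rho$. Let $\hat\pi$ be the empirical law of $t=\lceil H(m)/\epsilon^2\rceil$ draws from $\pi$. Then $\mathbb E\,\phi^1(\hat\pi,m)$ is a polynomial of degree $t$ in $\pi$. By (7), it is a $(1,m)$-polynomial.

We have $H(m)/\sqrt m\le2\sqrt n$ for all $m$, and $H(m)/\sqrt m\le2H(X)/\sqrt X$ for $m\le X\le n$. Lemma 5 thus gives surrogates of degree $O_\epsilon(\sqrt{nX})$ for every $X$, and of degree $O_\epsilon(H(X))$ for $X\le n$.

Let $R=100L$, and let $a>0$ be small in terms of $\epsilon$. There are two cases:

- If $n\le aL$, take $X=a^2L^2/n$. Then $R/X=O_\epsilon(n/L)$.
- If $n>aL$, take $X\le n$ with $H(X)=aL$. Then $R/X=O_\epsilon(\log(en/X))$. Also $aL=H(X)\le2\sqrt{nX}$, so $n/X\le(2n/(aL))^2$.

In both cases $R/X=O_\epsilon(\log(1+n/L))$ and the hypotheses of Lemma 4 hold. Lemma 3 gives gain at least $F^*-O(\epsilon)$, which is at least $\rho F^*$ for admissible demands. ∎

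### D. Faster Sizing below the Ratio $1-1/e$

When $n=O(\log M)$, the costly items are those with $m=\Theta(n)$. For them we replace exact optimization by gradient ascent on a smooth concave relaxation, as [1] does for the whole problem. This loses a factor $1-1/e$ but needs a much lower degree.

**Lemma 6.** *Fix $\delta,\kappa\in(0,1)$. For large $n$, every $u\in\mathcal U$ and $m\in[\delta n,n/\delta]$ admit a $(1-1/e,m)$-polynomial of degree at most $\kappa n$.*

*Proof:* Put $\omega=u/m$, so that $\omega_v\ge1/m$ and $\omega(\mathcal V)\le U/\delta$. Constants in this proof may depend on $\epsilon,\delta,\kappa$.

*Step 1: Select the very profitable caches.* Choose a constant $\Delta\ge1/\epsilon$ so large that $t=\lceil H(m/\Delta)/\epsilon^2\rceil\le\kappa n/2$. Draw $t$ sets from $\pi$, and let $D$ maximize $\hat\pi[D]-\Delta\omega(D)$. Then $\omega(D)\le\epsilon$.

Let $\xi$ be the maximum in (7) over sets of size at most $m/\Delta$, so $\mathbb E\xi\le\epsilon$. Both $D$ and the maximizer of $\pi[S]-\Delta\omega(S)$ have at most this size. Hence, for every $E\subseteq\mathcal V$,
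$$\pi[D\cup E]-\pi[D]\le\Delta\omega(E)+2\xi .$$
For the analysis only, let $E$ maximize $\pi[D\cup E]-2\Delta\omega(E)$. The left side above is then at least $2\Delta\omega(E)$, so it is at most $4\xi$.

Call a set *clean* if it misses $D\cup E$. By the choice of $E$, the clean sets containing $v$ have mass at most $2\Delta\omega_v$. Summing over $v$ shows that the clean sets with more than $K=\lceil2\Delta U/(\delta\epsilon)\rceil$ nodes have mass at most $\epsilon$.

*Step 2: Bound the remaining loads.* Let $\mathcal A$ consist of the sets that miss $D$ and have at most $K$ nodes. Let $W_v=\sum_{A\in\mathcal A,\,A\ni v}\pi_A$, so that $\sum_vW_v\le K$.

Define the polynomial $\chi_d$ of degree $d-1$ by
$$\chi_d(\sin^2\vartheta)=\Big(\frac{\sin d\vartheta}{d\sin\vartheta}\Big)^2 .$$
On $[0,1]$ it satisfies $0\le\chi_d\le1$ and $y\chi_d(y)\le d^{-2}$. Applying (1) to $\chi_d-\frac12$ gives $1-\chi_d(y)\le(d-1)^2y$.

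Put $\Gamma=2\Delta K/\epsilon$ and $d_v=\lceil(\Gamma\omega_v)^{-1/2}\rceil$. Define
$$\tilde\pi_A=\pi_A\prod_{v\in A}\chi_{d_v}(W_v)\qquad(A\in\mathcal A).$$
For fixed $D$, these are polynomials in $\pi$ of degree $O(\sqrt n)$, and
$$\sum_{A\ni v}\tilde\pi_A\le\Gamma\omega_v\quad\text{for all }v.\tag{8}$$
Passing from $\pi$ to $\tilde\pi$ removes from the clean sets in $\mathcal A$ a mass of at most $\sum_v2\Delta\omega_v\cdot W_v/(\Gamma\omega_v)\le\epsilon$. In total, the sets that miss $D$ lose mass at most $4\xi+2\epsilon$.

*Step 3: Relax.* Let $f^*$ be the maximum over $[0,1]^{\mathcal V}$ of
$$f(z)=\sum_{A\in\mathcal A}\tilde\pi_A\big(1-e^{-z(A)}\big)-\omega\cdot z .$$
Then
$$\phi^{1-1/e}(\pi,m)-4\xi-2\epsilon\le\pi[D]+f^*\le\phi^1(\pi,m)+\epsilon.\tag{9}$$
For the left inequality, take $z$ to be the indicator of an optimal set. For the right one, take an optimal $z$ and add each $v$ to $D$ independently with probability $1-e^{-z_v}\le z_v$.

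*Step 4: Run gradient ascent.* By (8) and Cauchy–Schwarz, $0\preceq-\nabla^2f\preceq K\Gamma\,\mathrm{diag}(\omega)$. Starting from $z=0$, update all coordinates by
$$z_v\leftarrow\mathrm{clip}_{[0,1]}\Big(z_v+\frac{\partial_vf(z)}{K\Gamma\omega_v}\Big).$$
This is projected gradient ascent with unit step, for a function whose gradient is $1$-Lipschitz in the norm $\|z\|^2=K\Gamma\sum_v\omega_vz_v^2$. After $J$ steps its error is at most $\|z^*\|^2/(2J)$, where $z^*$ is a maximizer [17, Thm. 3.1]. Since $\|z^*\|^2\le K\Gamma U/\delta$, a constant $J$ gives error at most $\epsilon$.

By (8), each update is $2$-Lipschitz in $\ell_\infty$, and the argument of the clipping function lies in $[-1,2]$. Replace that function on $[-1,2]$, and $e^{-y}$ on $[0,K]$, by polynomials with values in $[0,1]$ and error at most $\epsilon'$. The final iterate moves by at most $2^{J+1}\epsilon'$ in $\ell_\infty$. The function $f$ is $(K+U/\delta)$-Lipschitz in that norm. Evaluate $f$ at this iterate with the same substitute for $e^{-y}$. For a small constant $\epsilon'$, this gives a polynomial $\tilde f$ of constant degree in $\tilde\pi$ with $|\tilde f-f^*|\le2\epsilon$.

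Finally, let $P(\pi)$ be the expectation of $\pi[D]+\tilde f$ over the $t$ draws of Step 1. It is a polynomial of degree at most $t+O(\sqrt n)\le\kappa n$. By (9), it is a $(1-1/e,m)$-polynomial. ∎

**Theorem 3.** *Fix $0<\rho<1-1/e$ and $C>0$. As $n\to\infty$, uniformly over all $M$ with $n\le C\log M$,*
$$T_\rho(n,M)=o(Mn/\log M).$$

*Proof:* Take $\alpha=1-1/e$ and $\epsilon$ small in terms of $\alpha-\rho$. Fix $\kappa>0$. For $m$ outside $[\delta n,n/\delta]$, use the polynomials from the proof of Theorem 2. For small $\delta$, such $m$ satisfy
$$H(m)/\sqrt m\le\sqrt{\delta n}\,\log(e/\delta).$$
For $m$ inside the interval, Lemma 6 gives degree $o(n)=o(\sqrt{nm})$. Choose $\delta$ small and then $n$ large. Lemma 5 yields $\alpha$-surrogates of degree at most $\kappa\sqrt{nX}$ for every $X$.

Apply Lemmas 4 and 3 with $R=\max\{100,C/\epsilon^2\}L$ and $X=L^2/(10^4\kappa^2n)$. The window has length $\kappa^2Mn/L$ times a constant depending only on $\epsilon$ and $C$. Since $\kappa$ was arbitrary, the claim follows. ∎

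Theorems 1–3 give the following summary.

**Corollary 1.** *Fix $\rho\in(0,1)$, and let $n\to\infty$ with $M\ge n^3$.*

*(i) If $\rho>1-1/e$, then $T_\rho=\Theta(M\log(1+n/\log M))$.*

*(ii) If $n=\Theta(\log M)$, then $T_\rho=o(M)$ for $\rho<1-1/e$, and $T_\rho=\Theta(M)$ for $\rho>1-1/e$.*

*(iii) If $M$ is polynomial in $n$, then $T_\rho=\Theta(M\log n)$.*

**Remark 2.** When the algorithm of [1] estimates its gradients from traffic, its cache sizes at time $T$ define a sizing rule, provided they respect the budget. Theorem 1(i) therefore applies to it for every choice of step size, smoothing and control messages.

## VI. Conclusions

Although a sizing consists of only $n$ numbers, learning it can require a number of requests nearly proportional to the whole budget, or more. Under the assumptions of Section III, we found the worst-case order for every fixed ratio strictly between $1-1/e$ and $1$. We also showed that this order drops below the ratio $1-1/e$ when $n$ grows at most logarithmically with $M$. The exact order below $1-1/e$ remains open in that range. Our hard instances use long paths that do not form a routing tree, so it is also open how much traffic is needed when each node has one next hop per item.
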